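\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,hyperref}
\usepackage{algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\title{A Short Proof of the Vickery--Paranjape Threshold for Loss of Coverage by Lazy Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Robots that share a surveillance task through occasional pairwise meetings can leave part of their domain unwatched. Vickery and Paranjape showed this for lazy agents on a circle, each of which accepts only the share warranted by the number of agents it knows about. They gave a sequence of events which ends in an equipartition for at most six agents and in a loss of coverage for seven. This paper gives a short, self-contained proof of their theorem. We follow the points at which arcs are cut. These points advance by harmonic steps while the agents enter and retreat by equal steps while they repartition, so the threshold is the sign change of one monotone sequence. The same description settles that sequence of events for every number $N$ of agents: coverage is lost exactly when $7\le N\le 19$, and for $N\ge 20$ the sequence halts with the circle covered but not equipartitioned.

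\section{Introduction}
A team of robots without a central coordinator has to divide its territory through local exchanges. If the robots arrive at different times, they also have to learn the size of the team through those exchanges. Vickery and Paranjape \cite{VP,VPabs} studied a rule for doing both on a circle, and found a schedule of meetings under which the rule succeeds with up to six robots and fails with seven. This paper is concerned with the following question: {\it is there a single quantity which accounts for the change at seven?} There is, and it is the difference between $\frac12+\dots+\frac1{N-1}$ and $N-2$ steps of length $\frac2N$.

\subsection{Overview of the literature}
Cort\'es, Mart\'inez, Karatas and Bullo \cite{CMKB} developed distributed coverage control based on Voronoi partitions. Gossip algorithms, in which territory is exchanged between two agents at a time, were analyzed by Bullo, Carli and Frasca \cite{BCF} and, on graphs, by Durham, Carli, Frasca and Bullo \cite{DCFB}. Coverage with communication triggered by the agents themselves is treated in \cite{ATN}.

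The closest work is \cite{VP}, to which the model, the event sequences and the thresholds in Theorems~\ref{thm:1} and~\ref{thm:2} are due. We know of no other proof of these thresholds. The proof of the main result, \cite[Theorem~1]{VP}, follows the centroids of the arcs. It uses a lemma on overlaps in terms of circular distance, a lemma giving separate centroid formulas for the first, intermediate and last agents, a remark on the order of the centroids, and a separate treatment of $N=3$. It arrives at an inequality in two parameters, $N$ and the time step, whose verification for the admissible pairs is left to the reader. Teams of more than seven agents are studied there numerically.

\subsection{Contribution}
We keep three observations from \cite{VP}: the arrivals produce harmonic sums, the last two agents anchor the repartitioning, and a repartitioning that runs to completion yields an equipartition. The simplification comes from following endpoints instead of centroids. One sum, Eq.~\eqref{eq:gap}, then describes every meeting, including the one with the first agent. For $N\le7$, inspecting its terms shows that only the last meeting can fail, and for that meeting the sum is monotone in $N$. Two evaluations finish the proof. No overlap formula, circular distance or ordering of centroids is needed, and the uncovered arc is found exactly.

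Sec.~\ref{sec:prelim} states the model. Sec.~\ref{sec:main} proves the main theorem, and then the companion result of \cite{VP} for a second event sequence. Sec.~\ref{sec:gen}, which those proofs do not use, determines the outcome of the first event sequence for all $N\ge7$.

\section{Preliminaries}\label{sec:prelim}
\subsection{Unit circle}
We measure angles in units of $\pi$, so that the domain is $Q=\mathbb{R}/2\mathbb{Z}$. The angle $\theta$ of \cite{VP} corresponds to $x=\theta/\pi-1/2$. A real interval also denotes its image in $Q$; the arc $[x,y]$ \emph{begins} at $x$ and \emph{ends} at $y$.

\begin{defn}
Each of $N$ agents holds a closed arc and is located at its midpoint. An agent is \emph{lazy} if its arc has length $2/n$, where $n$ counts the agents it knows about, itself included. \emph{Coverage is lost} if some point of $Q$ belongs to none of the arcs. The arcs form an \emph{equipartition} if they cover $Q$ and all have length $2/N$.
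\end{defn}

\subsection{Sequences of events}
All agents are lazy. A single agent holds all of $Q$. For $N\ge2$ the agents enter by Algorithm~\ref{alg:add} and then repartition by Algorithm~\ref{alg:back}. These are Algorithms~3 and~4 of \cite{VP}, written in terms of endpoints. The condition for a meeting in \cite{VP} is that the two arcs overlap in positive length or share a border, which is to say that the closed arcs intersect.

\begin{algorithm}[htb]
\caption{Sequential addition}\label{alg:add}
\begin{algorithmic}
\STATE Agents $1$ and $2$ know each other and hold $[-1,0]$ and $[0,1]$; set $a_2=0$
\FOR{$k=3,\dots,N$}
\STATE Agent $k$ enters and meets agent $k-1$; both now know $k$ agents
\STATE Let $a_k$ be the midpoint of the arc of agent $k-1$
\STATE Agent $k-1$ takes $[a_k-2/k,\,a_k]$ and agent $k$ takes $[a_k,\,a_k+2/k]$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
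\caption{Backward sweep}\label{alg:back}
\begin{algorithmic}
\FOR{$k=N-1,N-2,\dots,2$}
\STATE If the arcs of agents $k$ and $k-1$ are disjoint, halt
\STATE Agent $k-1$ learns of all $N$ agents
\STATE Agent $k-1$ takes the arc of length $2/N$ that ends where the arc of agent $k$ begins
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main Results}\label{sec:main}
\subsection{Cut points}
Let $N\ge3$. The midpoint of $[a_k,a_k+2/k]$ is $a_{k+1}=a_k+1/k$, and later arrivals do not disturb agent $k-1$ once agent $k$ has entered. Algorithm~\ref{alg:add} therefore leaves agent $k-1$ with
\[
A_{k-1}=\Big[a_k-\frac2k,\ a_k\Big],\qquad 2\le k\le N .
\]
The sweep walks back from $a_N$ in steps of $2/N$. Accordingly, put
\[
b_k=a_N-\frac{2(N-k)}{N},\qquad B_k=[b_k,b_{k+1}].
\]
The arcs $B_1,\dots,B_N$ form an equipartition. Agents $N-1$ and $N$ already hold $B_{N-1}$ and $B_N$, and each meeting moves one more agent $j$ from $A_j$ to $B_j$. Thus at \emph{stage $k$}, the start of the iteration with index $k$, the agents hold
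\[
A_1,\dots,A_{k-1},\ B_k,\dots,B_N,
\]
and the sweep continues if $B_k$ meets $A_{k-1}$. The signed gap from the end of $A_{k-1}$ to the beginning of $B_k$ is
\begin{equation}\label{eq:gap}
g_k=b_k-a_k=\sum_{m=k}^{N-1}\Big(\frac1m-\frac2N\Big).
\end{equation}
If $-2/k\le g_k\le0$, then $b_k\in A_{k-1}$ and the meeting takes place. We write $g_k(N)$ when $N$ varies.

\subsection{Sequential interaction of lazy agents}
\begin{theorem}[{\cite[Theorem~1]{VP}}]\label{thm:1}
Let $N\le7$ agents enter by Algorithm~\ref{alg:add} and interact by Algorithm~\ref{alg:back}. If $N\le6$, the sweep ends in an equipartition. If $N=7$, it halts with loss of coverage.
\end{theorem}

\begin{proof}
For $N\le2$ the initial arcs form an equipartition and nothing moves. Let $3\le N\le7$. Each term of \eqref{eq:gap} exceeds $-1/N$, and $k(N-k)\le N^2/4\le 2N$, so
\[
g_k\ge-\frac{N-k}{N}\ge-\frac2k .
\]
Hence the meeting at stage $k$ takes place whenever $g_k\le0$. This holds for every $k\ge3$: a term with $m\ge3$ is positive only if $m=3$ and $N=7$, and it is then outweighed by the term $m=6$, as $\frac13+\frac16<\frac47$. So the sweep reaches its last stage, $k=2$, where
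\[
g_2(N)=\frac12+\dots+\frac1{N-1}-2+\frac4N .
\]
This is nondecreasing for $N\ge3$, since its increment is $\frac1N-\frac4{N(N+1)}\ge0$, and
\[
g_2(6)=\frac{77}{60}-\frac43=-\frac1{20},\qquad
g_2(7)=\frac{29}{20}-\frac{10}7=\frac3{140}.
\]
For $N\le6$ the last meeting therefore takes place, and the agents finish with the equipartition $B_1,\dots,B_N$.

For $N=7$ we have $b_2=g_2=\frac3{140}$. The arc $B_2=[\frac3{140},\frac{43}{140}]$ misses $A_1$, which is $[1,2]$ modulo $2$, so the sweep halts. Agents $2,\dots,7$ together hold $[\frac3{140},\frac{243}{140}]$. The uncovered set is thus exactly $(0,\frac3{140})$, an arc of $3\pi/140$ radians.
\end{proof}

Theorem~\ref{thm:1} concerns the final state. The next remark shows that for $N\le7$ coverage is not lost at any earlier stage of the sweep.

\begin{remark}\label{rem:cover}
For any $N\ge3$, the circle is covered at stage $k$ if $g_k\le0$. Indeed, $A_1=[-1,a_2]$, and $A_j\supseteq[a_j,a_{j+1}]$ for $j\ge2$ because $2/(j+1)\ge1/j$. So the first $k-1$ agents cover $[-1,a_k]$. The others cover $[b_k,b_{N+1}]$, where $b_k\le a_k$ and $b_{N+1}=a_N+\frac2N\ge\frac{N-2}N+\frac2N=1$.
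\end{remark}

Vickery and Paranjape also consider a sweep in the opposite direction, their Algorithm~5, restated here as Algorithm~\ref{alg:fwd}. Since $b_{N+1}=b_1+2$, it moves the agents to the same arcs $B_k$.

\begin{algorithm}[htb]
\caption{Forward sweep (agent $0$ means agent $N$)}\label{alg:fwd}
\begin{algorithmic}
\FOR{$k=1,\dots,N-2$}
\STATE If the arcs of agents $k-1$ and $k$ are disjoint, halt
\STATE Agent $k$ learns of all $N$ agents
\STATE Agent $k$ takes the arc of length $2/N$ that begins where the arc of agent $k-1$ ends
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorem~2]{VP}}]\label{thm:2}
Let $N\le5$ agents enter by Algorithm~\ref{alg:add} and interact by Algorithm~\ref{alg:fwd}. If $N\le4$, the sweep ends in an equipartition.\footnote{As printed in \cite{VP}, this clause names the backward sweep, while its proof treats the forward sweep. The printed reading is contained in Theorem~\ref{thm:1}.} If $N=5$, it halts with loss of coverage.
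\end{theorem}

\begin{proof}
Again nothing moves for $N\le2$. Otherwise, when its turn comes, agent $k$ moves to $B_k$ if $b_k\in A_k$. The arcs in question are $A_1=[-1,0]$, $A_2=[-\frac16,\frac12]$ and $A_3=[\frac13,\frac56]$. For $N=3$ we have $b_1=-\frac56$, and for $N=4$ we have $(b_1,b_2)=(-\frac23,-\frac16)$, so these sweeps run to completion.

For $N=5$ we have $(b_1,b_2,b_3,b_4)=\frac1{60}(-31,-7,17,41)$. Agents $1$ and $2$ move, but $B_2$ misses $A_3=[\frac{20}{60},\frac{50}{60}]$ and the sweep halts. The agents other than $3$ cover exactly the complement of $(b_3,b_4)$, so $(\frac{17}{60},\frac{20}{60})$ is uncovered. This is the $9^\circ$ gap reported in \cite{VP}.
\end{proof}

\section{Generalization to Larger Numbers of Agents}\label{sec:gen}
We return to the backward sweep. For large $N$ it can halt for a second reason: $B_k$ may pass $A_{k-1}$ entirely. This is the UL-crossover observed in \cite[Sec.~4]{VP}, where it is also noted that a crossover does not cause loss of coverage. It is detected by the sign of
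\[
h_k=b_{k+1}-\Big(a_k-\frac2k\Big)=g_k+\frac2k+\frac2N .
\]

\begin{lemma}\label{lem:halt}
Let $N\ge3$. Algorithm~\ref{alg:back} halts at the largest $k\in\{2,\dots,N-1\}$ for which $g_k\le0\le h_k$ fails, and runs to completion if there is no such $k$.
\end{lemma}

\begin{proof}
The real intervals $B_k$ and $A_{k-1}$ meet exactly when $g_k\le0\le h_k$. We must exclude a meeting that occurs only modulo $2$. Suppose that $g_{k+1}\le0$. Then $b_{k+1}\le a_{k+1}\le a_k+\frac12$, while $b_k>a_k-1$ because $g_k\ge-(N-k)/N$. Both intervals thus lie in $[a_k-1,a_k+\frac12]$, which maps injectively to $Q$. The claim follows by descending induction, starting from $g_N=0$.
\end{proof}

The three ranges in the next theorem were found numerically in \cite[Sec.~4]{VP}. (The sentence reporting them names the forward sweep, although that section is devoted to the backward one.) Decimals below are rounded values of explicit sums of at most fourteen terms of \eqref{eq:gap}, with $2/k+2/N$ added in the case of $h_k$.

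\begin{theorem}\label{thm:3}
Let $N\ge7$ agents enter by Algorithm~\ref{alg:add} and interact by Algorithm~\ref{alg:back}.
\begin{enumerate}
\item[(i)] If $N\le19$, the sweep halts with loss of coverage. The meeting that fails is between agents $1$ and $2$ for $7\le N\le11$, agents $2$ and $3$ for $12\le N\le16$, and agents $3$ and $4$ for $17\le N\le19$.
\item[(ii)] If $N\ge20$, the circle is covered throughout the sweep, but the sweep halts without reaching an equipartition.
\end{enumerate}
\end{theorem}

\begin{proof}
We first locate the onset of crossovers. From \eqref{eq:gap},
\begin{equation}\label{eq:diff}
h_{k+1}(N)-h_k(N)=\frac2N-\frac1k-\frac2{k(k+1)},\qquad
h_k(N+1)-h_k(N)=\frac{N-2k-1}{N(N+1)} .
\end{equation}
Let $\mu(N)=\min_{2\le k\le N-1}h_k(N)$. The first difference is negative for $k\le N/2$, so any minimizing index exceeds $N/2$. The second is negative at such an index, so $\mu$ is strictly decreasing. For $N=19$ the first difference increases with $k$, and it equals $\frac2{19}-\frac7{66}<0$ at $k=11$ and $\frac2{19}-\frac5{52}>0$ at $k=12$. Therefore
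\[
\mu(19)=h_{12}(19)=\sum_{m=12}^{18}\frac1m-\frac{53}{114}\approx0.0103,\qquad
\mu(20)\le h_{12}(20)=\sum_{m=12}^{19}\frac1m-\frac8{15}\approx-0.0055 .
\]
Hence $\mu(N)<0$ exactly when $N\ge20$.

Let $N\ge20$. Then $h_k<0$ for some $k>N/2$. By Lemma~\ref{lem:halt} the sweep halts, having visited only stages $j>N/2$. At these stages every term of $g_j$ is negative, so $Q$ is covered by Remark~\ref{rem:cover}. Agent $1$ still holds a semicircle, which proves (ii).

Now let $7\le N\le19$. All $h_k$ are positive and $g_2(N)\ge g_2(7)>0$, so the sweep halts at the largest $k$ with $g_k>0$. Any index with $g_k(N)>0$ satisfies $k<N/2$. For such an index, \eqref{eq:gap} gives $g_j(N)>0$ for $2\le j\le k$, and
\[
g_k(N+1)=g_k(N)+\frac{N+1-2k}{N(N+1)}>0 .
\]
Positivity thus persists when $k$ decreases or $N$ increases, and the three ranges follow from
\[
g_3(11)\approx-0.026,\quad g_3(12)\approx0.020,\quad
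g_4(16)\approx-0.015,\quad g_4(17)\approx0.018,\quad g_5(19)\approx-0.062 .
\]
It remains to find an uncovered point. At the halting stage $k\le4$ and $g_{k+1}\le0$, so
\[
a_k<b_k\le a_{k+1}-\frac2N\le\frac{13}{12}-\frac2{19}<1 .
\]
The arcs $A_1,\dots,A_{k-1}$ lie in $[-1,a_k]$, so they miss $(a_k,b_k)$. The arcs $B_k,\dots,B_N$ miss $(b_1,b_k)$. Points just below $b_k$ are therefore uncovered.
\end{proof}

\section{Concluding Discussion}
In the example of Vickery and Paranjape, the arrivals carry the cut point away from the first agent by $\frac12+\dots+\frac1{N-1}$, and the backward sweep can bring it back by only $2(N-2)/N$. Seven is the first team size at which the outward distance is the larger. For this sequence of events there are exactly three regimes: equipartition for $N\le6$, loss of coverage for $7\le N\le19$, and a halt with redundant coverage for $N\ge20$. In particular, preservation of coverage is not monotone in the size of the team.

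These results concern fixed schedules and fully lazy agents. They do not address the question raised in \cite{VP} of whether some degree of altruism guarantees an equipartition under every sufficiently rich sequence of events.

\end{document}
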